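\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\freeprod}{\mathop{\ast}\limits}

\begin{document}

\title[Infinitesimal freeness and unitary matrix models]
{Infinitesimal freeness and exact solutions of\\[3pt]
unitary matrix models with small potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Large $N$ limits of unitary multi-matrix models are studied as deformations of the
canonical trace on a free group. We assume an explicit smallness condition on the
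potential and consider a family of subgroups which together generate all conjugates
of the words in the potential. We show that if this family is infinitesimally free at
zero coupling, then it is free in the interacting limit. Together with the
Cohen--Lyndon theorem, this solves at small coupling the model with potential $f(r)$,
for any real analytic function $f$ on the circle and any nontrivial word $r$ which is
not a proper power. The free energy and the law of $r$ are those of the one-matrix
model, and every limit moment is zero or a finite sum over Motzkin paths. We also show
that every polynomial unitary $k$-matrix model with sufficiently small coupling is
reproduced exactly, in the limit, by a two-matrix model. Finally, we construct a
two-matrix model with a determinantal weight for which no algorithm decides whether a
given limit moment vanishes for all small couplings.
\end{abstract}
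\maketitle

\section{Introduction}

Voiculescu proved that independent Haar unitary matrices $U=(U_1,\ldots,U_d)$ of size
$N$ are asymptotically free \cite{V1}. Let $F=F_d$ be the free group on
$x_1,\ldots,x_d$ and let $\tr=N^{-1}\Tr$. The theorem says that $\tr g(U)$ tends to
$\delta(g)$ for all $g\in F$, where $\delta(1)=1$ and $\delta(g)=0$ for $g\neq 1$.

In a multi-matrix model the matrices interact. Their density with respect to the Haar
measure is proportional to
\begin{equation}\label{eq:model}
\exp\bigl(tN\Tr V(U)\bigr),
\end{equation}
where the potential $V$ is a self-adjoint element of ${\mathbb C}F$ and $t$ is a real
coupling. Collins, Guionnet and Maurel-Segala \cite{CGM} showed that for small $t$ the
moments $\tr g(U)$ still have limits $\varphi_t(g)$. These are determined by loop
equations and expand as signed sums over planar maps. Closed formulas are known for
special potentials, see \cite{RCV}.

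The limits form a deformation $\varphi_t=\delta+t\theta+O(t^2)$, where $\theta$ can be
read off from the coefficients of $V$. Such pairs $(\delta,\theta)$ are the subject of
infinitesimal free probability \cite{BSh,FN}. Lenczewski \cite{L2} recently
differentiated deformed free products by means of his decomposition of moments into
Motzkin paths \cite{L1}. On alternating centered variables, the $m$-th derivative
involves only paths with at most $m$ local maxima, and the first derivative involves
only pyramids. For subgroups $L_i$ of $F$, the pyramid rule says that the only
alternating products on which $\theta$ may be nonzero are
\begin{equation}\label{eq:pyramid}
a_1\cdots a_{m-1}\,a_m\,a_{m-1}^{-1}\cdots a_1^{-1}.
\end{equation}

In \cite{L2}, freeness for all $t$ is assumed and the pyramid rule is deduced. Our main
result, Theorem \ref{thm:main}, is a converse for matrix models. Suppose that the group
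generated by the $L_i$ contains all conjugates of the words in $V$. We show that
\[
(L_i)\ \text{infinitesimally free for }(\delta,\theta)
\quad\Longrightarrow\quad
(L_i)\ \text{free for }\varphi_t ,
\]
for all $t$ in an explicit interval around zero which depends on $V$ only. Moreover,
the law of each finitely generated $L_i$ is the limit of a matrix model on $L_i$ alone.
The family may be infinite, and no independence at finite $N$ is assumed.

Combinatorial group theory supplies many families which satisfy this hypothesis. Let
$r\in F$ be a nontrivial word which is not a proper power. Cohen and Lyndon \cite{CL}
found a basis of the normal closure of $r$ in which every conjugate of $r$ has the form
\eqref{eq:pyramid}. We deduce that for every real analytic function
$f(z)=\sum_{m\neq0}f_mz^m$ from the circle to ${\mathbb R}$ and all sufficiently small $t$,
\begin{equation}\label{eq:intro}
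\lim_{N\to\infty}\frac{1}{N^2}\log\int\exp\bigl(tN\Tr f(r(U))\bigr)\,dU
=t^2\sum_{m\geq1}m|f_m|^2 .
\end{equation}
The right-hand side does not depend on $r$. We obtain all limit moments as well: they
vanish outside the normal closure of $r$, and the elements of the Cohen--Lyndon basis
are free, each with the law given by the one-matrix model. It follows that, at small
analytic perturbations of the uniform measure, the spectrum of $r(U)$ has the same
large deviation rate as the spectrum of one Haar unitary.

Two more applications concern pairs of matrices. We give words $r_1,\ldots,r_k$ in two
letters such that, for every polynomial $V$ and sufficiently small coupling, the
potential $V(r_1,\ldots,r_k)$ reproduces the limit law and the free energy of the
$k$-matrix model with potential $V$. We then construct a two-matrix model whose limit
moments at small coupling are integer polynomials in the coupling, and for which the
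vanishing of these polynomials is undecidable.

Let us describe the closest earlier work. For $r=x_1$, formula \eqref{eq:intro} is the
gapless phase of the one-matrix model, see \cite{GW}. For $r=[x_1,x_2]$ it is the
two-dimensional case of the reduction of Eguchi and Kawai \cite{EK}, from whom we take
the idea of comparing loop equations on a graph and on its cover. Freeness of the loops
around faces is a basic property of gauge theory in the plane \cite{GG,Le,BG}, and
Dahlqvist and Lemoine \cite{DL} relate closed surfaces to the plane through the
universal cover. For general words, the Gaussian fluctuations of traces are known
\cite{R,MSS}, and they give the term $\theta$. Higher terms can be written as sums over
surfaces \cite{MP}. Their absence from \eqref{eq:intro} is in line with the genus bound
of Duncan and Howie \cite{DH}, which we do not use. Our treatment of loop equations
follows the method of \cite{CGM,Ch}, with estimates that hold uniformly over all
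subgroups. To our knowledge, the criterion for freeness, the solution for an arbitrary
word and the two applications to pairs of matrices are new.

Our solutions require small potentials. For a word of length $n$ and $f(z)=z+z^{-1}$,
the range of $t$ which we obtain is of order $n^{-3}$. We do not know the optimal range.
Proposition \ref{prop:large} shows that \eqref{eq:intro} can fail for a potential whose
one-matrix model is still gapless.

Section 2 translates infinitesimal freeness into a property of words. The models and
their loop equations are studied in Section 3, and the main theorem is proved in
Section 4. It is applied to Cohen--Lyndon families in Section 5, to potentials
depending on one word in Section 6, and to two-matrix models in Section 7.

\section{Infinitesimal freeness and pyramid words}

Functions on a group will be extended linearly to the group algebra. Subgroups are
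called free, or infinitesimally free, if their group algebras have this property.

\begin{Definition}
{\rm An {\it infinitesimal trace} on a group $G$ is a function
$\theta:G\to{\mathbb C}$ which is constant on conjugacy classes and satisfies
$\theta(1)=0$ and $\theta(g^{-1})=\overline{\theta(g)}$. We write
$\supp\theta=\{g:\theta(g)\neq0\}$.}
\end{Definition}

Recall from \cite{FN} that unital subalgebras ${\mathcal A}_i$ are {\it infinitesimally
free} with respect to $(\varphi,\varphi')$ if they are free with respect to $\varphi$ and
\begin{equation}\label{eq:leibniz}
\varphi'(a_1\cdots a_n)=\sum_{k=1}^n\varphi'(a_k)\,
\varphi(a_1\cdots a_{k-1}a_{k+1}\cdots a_n)
\end{equation}
for $\varphi$-centered $a_k\in{\mathcal A}_{i_k}$ with $i_k\neq i_{k+1}$. Given
freeness, the right-hand side equals
\begin{equation}\label{eq:FN}
\varphi(a_1a_n)\cdots\varphi(a_{m-1}a_{m+1})\,\varphi'(a_m)
\end{equation}
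if $n=2m-1$ and $i_k=i_{n+1-k}$ for all $k$, and it equals zero otherwise \cite{FN}.
In \cite{L2} this expression is identified as the contribution of the pyramid Motzkin
path, which suggests the following name.

\begin{Definition}
{\rm An element of a free product of groups $L=\ast_{i}L_i$ is a {\it pyramid word} if
its reduced form is \eqref{eq:pyramid} for some $m\geq1$. Equivalently, it is conjugate
in $L$ to a nontrivial element of one of the $L_i$.}
\end{Definition}

\begin{Proposition}\label{prop:pyr}
Let $\theta$ be an infinitesimal trace on a group $G$ and let $L$ be the group generated
by subgroups $(L_i)_{i\in I}$ of $G$. These subgroups are infinitesimally free with
respect to $(\delta,\theta)$ if and only if $L=\ast_iL_i$ and every element of
$L\cap\supp\theta$ is a pyramid word.
\end{Proposition}
{\it Proof.}
The centered elements of ${\mathbb C}L_i$ are spanned by $L_i\setminus\{1\}$, so it is
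enough to consider $a_k\in L_{i_k}\setminus\{1\}$. Freeness with respect to $\delta$
means that no alternating product of such elements equals $1$, that is, $L=\ast_iL_i$.
By \eqref{eq:FN}, the right-hand side of \eqref{eq:leibniz} is then $\theta(a_m)$ for a
pyramid word and zero for any other word. For pyramid words \eqref{eq:leibniz} always
holds, since $\theta$ is constant on conjugacy classes. For the other words it says
that $\theta$ vanishes.
\hfill$\blacksquare$

\section{Matrix models and loop equations}

It is convenient to parametrize a model by its first-order term, because this term can
be restricted to subgroups. If $A$ is a finitely generated free group, a choice of basis
identifies ${\rm Hom}(A,{\mathcal U}(N))$ with a power of the unitary group. The
resulting Haar measure does not depend on the basis, since Nielsen transformations
preserve it. For $h\in A\setminus\{1\}$, let $p_A(h)$ be the largest $p$ such that $h$
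is a $p$-th power in $A$.

\begin{Definition}
{\rm Let $\theta$ be an infinitesimal trace on $A$. Put
\begin{equation}\label{eq:pot}
V_{A,\theta}=\sum_{h}\frac{\theta(h^{-1})}{p_A(h)}\,h,
\end{equation}
where $h$ runs over representatives of the nontrivial conjugacy classes of $A$, and
assume that the coefficients are absolutely summable. The {\it matrix model
$(A,\theta)$} is the probability measure on ${\rm Hom}(A,{\mathcal U}(N))$ with density
\[
Z_N(A,\theta)^{-1}\exp\bigl(N\Tr V_{A,\theta}(U)\bigr)
\]
with respect to the Haar measure. If $\theta$ is defined on a group containing $A$, we
use the same notation for its restriction to $A$.}
\end{Definition}

The exponent is real. The model \eqref{eq:model} with $V=\sum_h v_hh$ is the model
$(F,t\theta)$, where $\theta(g)$, for $g\neq1$, is $p_F(g)$ times the sum of the $v_h$
over all $h$ conjugate to $g^{-1}$.

\begin{Definition}\label{def:small}
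{\rm For a letter $y\in\{x_1^{\pm1},\ldots,x_d^{\pm1}\}$, let ${\mathcal C}_y$ be the set
of cyclically reduced words which begin with $y$, and let $|h|$ denote the length of
$h$. An infinitesimal trace $\theta$ on $F$ is {\it small} if, for some $1<\rho\leq2$,
\begin{equation}\label{eq:small}
\|\theta\|_\rho:=\max_y\sum_{h\in{\mathcal C}_y}|\theta(h)|\,\rho^{|h|}
\leq\frac{(\rho-1)^2}{40}.
\end{equation}}
\end{Definition}

If $\|\theta\|_\rho$ is finite, as it is for polynomial potentials, then $t\theta$ is
small for all real $t$ near zero. In this section and the next one we fix a small
$\theta$ and a corresponding $\rho$, and we put $\eta=\|\theta\|_\rho$.

We will describe subgroups of $F$ by graphs. By a {\it labeled graph} we mean a
connected graph whose oriented edges are labeled by letters, in such a way that the
reverse $\bar e$ of an edge $e$ carries the inverse letter, and edges leaving the same
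vertex carry different letters. A {\it loop} is a closed edge path with a starting
point. Reduced paths have reduced labels, so the fundamental group at a vertex is
identified with a subgroup of $F$. The group $F$ itself corresponds to the graph with
one vertex and $d$ edges, called the rose. Any subgroup $A$ is the fundamental group of
its Schreier graph. If $A$ is finitely generated, it is also the fundamental group of
the finite subgraph traced by its generators.

For a loop $h$, let $h^{-1}$ be the reversed loop and let $\theta(h)$ be the value of
$\theta$ on the label of $h$. Let ${\mathcal C}_e$ be the set of cyclically reduced
loops which begin with the edge $e$. Such a loop is determined by its label, and
therefore
\begin{equation}\label{eq:edge}
\sum_{h\in{\mathcal C}_e}|\theta(h)|\,\rho^{|h|}\leq\eta
\end{equation}
for every edge of every labeled graph.

\begin{Definition}
{\rm A {\it loop function} on a labeled graph is a function $\tau$ on loops which is
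invariant under free homotopy, equals $1$ on contractible loops and satisfies
$|\tau|\leq1$. For a cyclically reduced loop $\ell=e_1\cdots e_n$, $n\geq1$, put
\begin{equation}\label{eq:loop}
\begin{split}
R_\ell(\tau)=\tau(\ell)
&+\sum_{k\geq2:\ e_k=e_1}\tau(e_1\cdots e_{k-1})\,\tau(e_k\cdots e_n)\\
&-\sum_{k:\ e_k=\bar e_1}\tau(e_2\cdots e_{k-1})\,\tau(e_{k+1}\cdots e_n)\\
&+\sum_{h\in{\mathcal C}_{e_1}}
\bigl(\theta(h^{-1})\,\tau(h\ell)-\theta(h)\,\tau(h^{-1}\ell)\bigr).
\end{split}
\end{equation}
A loop function is a {\it solution} if $R_\ell(\tau)=0$ for all such $\ell$.}
\end{Definition}

Each $k\in\{2,\ldots,n\}$ contributes at most one product to the first two sums. The
two loops in this product have lengths at most $k-1$ and $n-k+1$. They are nonempty and
reduced, because $\ell$ is cyclically reduced, and so they are not contractible.

\begin{Lemma}\label{lem:unique}
On any labeled graph, finite or infinite, there is at most one solution $\tau$. It
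satisfies
\begin{equation}\label{eq:apriori}
|\tau(\ell)|\leq8\eta|\ell|
\end{equation}
for every noncontractible loop $\ell$.
\end{Lemma}
{\it Proof.}
Let $\tau$ be a solution and let $s_n$ be the supremum of $|\tau|$ over noncontractible
loops of length at most $n$, or zero if there are none. Cyclic reduction does not change
the value of $\tau$ and does not increase the length. Hence \eqref{eq:loop} and
\eqref{eq:edge} give
\[
s_n\leq(n-1)s_{n-1}^2+2\eta .
\]
By induction, $s_n\leq4\eta$ as long as $8\eta n\leq1$. For larger $n$ we have
$s_n\leq1<8\eta n$. This proves \eqref{eq:apriori}.

Let $\sigma$ be another solution and put
$\Delta=\sup_\ell\rho^{-|\ell|}|\tau(\ell)-\sigma(\ell)|$. This number is finite, and the
supremum may be taken over cyclically reduced loops. If $a$ and $b$ are noncontractible
loops of lengths at most $j$ and $n-j$, then \eqref{eq:apriori} implies
\begin{equation}\label{eq:prod}
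|\tau(a)\tau(b)-\sigma(a)\sigma(b)|\leq8\eta\Delta\bigl(j\rho^{n-j}+(n-j)\rho^{j}\bigr).
\end{equation}
We subtract the equations for $\tau$ and $\sigma$ at a loop of length $n$, sum
\eqref{eq:prod} over $j=1,\ldots,n-1$ and divide by $\rho^n$. Since
$\sum_{j\geq1}j\rho^{-j}=\rho/(\rho-1)^2$, we obtain
\begin{equation}\label{eq:contr}
\Delta\leq\Bigl(\frac{16\eta\rho}{(\rho-1)^2}+2\eta\Bigr)\Delta\leq\frac{34}{40}\,\Delta .
\end{equation}
Thus $\Delta=0$.
\hfill$\blacksquare$

\begin{Proposition}\label{prop:conv}
Let $A\leq F$ be the fundamental group of a finite labeled graph $Y$. There is a
solution on $Y$. If $\varphi_{A,\theta}$ denotes the corresponding function on $A$, then
in the model $(A,\theta)$ we have
\[
\tr g(U)\to\varphi_{A,\theta}(g)\quad\text{almost surely, for all }g\in A.
\]
Moreover, the free energy exists and is given by
\begin{equation}\label{eq:energy}
{\mathcal F}(A,\theta):=\lim_{N\to\infty}\frac{\log Z_N(A,\theta)}{N^2}
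=\int_0^1\varphi_{A,t\theta}(V_{A,\theta})\,dt .
\end{equation}
\end{Proposition}
{\it Proof.}
Put independent Haar unitaries $U_e$ on the edges of $Y$, with $U_{\bar e}=U_e^{-1}$,
and let $U_\ell$ be their product along a path $\ell$. Conditioning on the edges of a
spanning tree shows that the resulting homomorphism $A\to{\mathcal U}(N)$ is Haar
distributed. Nontrivial conjugacy classes of $A$ correspond to cyclically reduced loops
up to rotation, and a loop of length $n$ in the class of $h$ has $n/p_A(h)$ different
rotations. Therefore
\[
S:=\Tr V_{A,\theta}(U)=\sum_{h}\frac{\theta(h^{-1})}{|h|}\Tr U_h ,
\]
where $h$ runs over all nonempty cyclically reduced loops in $Y$. By \eqref{eq:edge},
this series and its first derivatives converge absolutely and uniformly. We may thus
realize the model $(A,\theta)$ by giving the edge variables a density proportional to
$e^{NS}$. Let $\tau_N(\ell)=\tr U_\ell$, which is a random loop function.

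Fix a cyclically reduced loop $\ell=e_1\cdots e_n$ and put $e=e_1$. For an
anti-Hermitian matrix $B$, let $D_B$ be the derivative at $s=0$ along
$U_e\mapsto\exp(sB)U_e$. Extend $D_B$ to all matrices $B$ by complex linearity. Then
$D_BU_e=BU_e$ and $D_BU_{\bar e}=-U_{\bar e}B$, and hence
\[
D_BS=\Tr(BW),\qquad
W=\sum_{h\in{\mathcal C}_e}\bigl(\theta(h^{-1})U_h-\theta(h)U_h^{-1}\bigr).
\]
Invariance of the Haar measure gives ${\mathbb E}[D_BG+NG\,D_BS]=0$ for every $C^1$
function $G$. We take for $B$ the matrix unit $E_{ab}$, put
$G=(U_\ell)_{ab}\overline{R_\ell(\tau_N)}$ and sum over $a$ and $b$. The identities
\[
\sum_{a,b}(PE_{ab}Q)_{ab}=\Tr P\,\Tr Q,\qquad
\sum_{a,b}P_{ab}\Tr(E_{ab}Q)=\Tr(PQ)
\]
yield
\[
N^2\,{\mathbb E}|R_\ell(\tau_N)|^2
=-{\mathbb E}\sum_{a,b}(U_\ell)_{ab}\,D_{E_{ab}}\overline{R_\ell(\tau_N)} .
\]
For any loop $h$ we have $\overline{\tr U_h}=\tr U_{h^{-1}}$, and
$D_B\tr U_h=\tr(BM_h)$ for a matrix $M_h$ with $\|M_h\|\leq|h|$. By the product rule
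and \eqref{eq:edge}, $D_B\overline{R_\ell(\tau_N)}=\tr(BM)$, where $\|M\|\leq C_\ell$
and $C_\ell$ does not depend on $N$. The right-hand side above is then
$-{\mathbb E}\tr(U_\ell M)$, so that
\[
{\mathbb E}|R_\ell(\tau_N)|^2\leq C_\ell N^{-2}.
\]
This bound is summable in $N$, so almost surely $R_\ell(\tau_N)\to0$ for all $\ell$.
Loop functions form a compact metrizable space under pointwise convergence, and each
$R_\ell$ is continuous on it. Hence, almost surely, every limit point of $(\tau_N)$ is a
solution, and Lemma \ref{lem:unique} gives convergence.

Finally, $t\theta$ is small for $0\leq t\leq1$. The derivative in $t$ of
$N^{-2}\log Z_N(A,t\theta)$ is the expectation of $\tr V_{A,\theta}(U)$ in the model
$(A,t\theta)$, so \eqref{eq:energy} follows by bounded convergence.
\hfill$\blacksquare$\\

We write $\varphi_\theta=\varphi_{F,\theta}$. The subgroup generated by $\supp\theta$
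is normal in $F$ and will be denoted $K_\theta$.

\begin{Lemma}\label{lem:first}
The limits have the following properties.
\begin{enumerate}
\item $\varphi_\theta(g)=0$ for $g\notin K_\theta$.
\item $\varphi_{t\theta}(g)=\delta(g)+t\theta(g)+O(t^2)$ as $t\to0$, for every $g\in F$.
\item If $A\leq F$ is cyclic, then $\varphi_{A,\theta}=\delta+\theta$ on $A$.
\end{enumerate}
\end{Lemma}
{\it Proof.}
(1) Let $\Delta$ be the supremum of $\rho^{-|g|}|\varphi_\theta(g)|$ over
$g\notin K_\theta$. Consider \eqref{eq:loop} on the rose, for a cyclically reduced
$g\notin K_\theta$. Since $K_\theta$ is normal, in each product at least one of the two
words lies outside $K_\theta$. By \eqref{eq:apriori}, the product is bounded by the
right-hand side of \eqref{eq:prod}. The words $h^{\pm1}g$ with $\theta(h)\neq0$ also lie
outside $K_\theta$. Thus \eqref{eq:contr} holds again and $\Delta=0$.

(2) We may assume that $g\in{\mathcal C}_y$ for some letter $y$. We use \eqref{eq:loop}
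and \eqref{eq:apriori} for $t\theta$, with $\eta$ replaced by $|t|\eta$. The products
contribute $O(t^2)$. So do the terms of the last sum in which $h^{\pm1}g\neq1$, because
$\sum_{h\in{\mathcal C}_y}|\theta(h)|(|h|+|g|)$ is finite. As
$g^{-1}\notin{\mathcal C}_y$, the only other term of that sum is $-t\theta(g)$.

(3) After a conjugation, $A$ is generated by a cyclically reduced word $h$, and we can
take for $Y$ the cycle with label $h$. Put $\tau_m=\tau(h^m)$ and
$\theta_m=\theta(h^m)$. For a loop which runs $n\geq1$ times along $h$, the equation is
\[
\tau_n+\sum_{j=1}^{n-1}\tau_j\tau_{n-j}
+\sum_{m\geq1}\theta_{-m}\tau_{n+m}-\sum_{m\geq1}\theta_m\tau_{n-m}=0 .
\]
For $\tau=\delta+\theta$, the parts $m=n$, $m<n$ and $m>n$ of the last sum cancel the
three preceding terms. The other orientation is symmetric and $|\theta|\leq1$, so
Lemma \ref{lem:unique} applies.
\hfill$\blacksquare$

\section{From infinitesimal freeness to freeness}

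We first show that on a subgroup containing $\supp\theta$, the trace $\varphi_\theta$
is a limit of the traces of the models on finitely generated subgroups.

\begin{Lemma}\label{lem:exh}
Let $L\leq F$ contain $\supp\theta$. There are finitely generated subgroups
$A_1\leq A_2\leq\cdots$ with union $L$ such that
$\varphi_{A_n,\theta}(g)\to\varphi_\theta(g)$ for every $g\in L$.
\end{Lemma}
{\it Proof.}
Let $X$ be the Schreier graph of $L$. Since $K_\theta$ is normal and contained in $L$,
each of its elements labels a loop at every vertex of $X$. We claim that
$\varphi_\theta$, evaluated on labels, is a solution on $X$.

Let $e_1\cdots e_m$ be a cyclically reduced loop in $X$ with label $y_1\cdots y_m$. We
compare its equation with the equation for its label on the rose. Every term of the
former occurs in the latter. Conversely, a product with $y_k=y_1$ vanishes by Lemma
\ref{lem:first}(1) unless $y_1\cdots y_{k-1}\in K_\theta$. In that case $e_k$ and $e_1$
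leave the same vertex and carry the same letter, so $e_k=e_1$. Similarly, a product with
$y_k=y_1^{-1}$ vanishes unless $y_2\cdots y_{k-1}\in K_\theta$, and then
$e_k=\bar e_1$. Finally, every $h\in{\mathcal C}_{y_1}$ with $\theta(h)\neq0$ is the
label of exactly one loop in ${\mathcal C}_{e_1}$. The two equations have the same
nonzero terms, which proves the claim.

Exhaust $X$ by an increasing sequence of finite connected subgraphs $Y_n$ containing
the base vertex. Let $A_n$ be the fundamental group of $Y_n$ and let $\sigma_n$ be the
solution on $Y_n$. Every loop in $X$, and every free homotopy between two loops, lies in
some $Y_n$. Hence each subsequence of $(\sigma_n)$ has a further subsequence which
converges pointwise to a loop function on $X$. By \eqref{eq:edge} and dominated
convergence, this function is a solution. By Lemma \ref{lem:unique} it equals
$\varphi_\theta$.
\hfill$\blacksquare$\\

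We will use Voiculescu's theorem \cite{V1,V2} in the following form. Consider finitely
many independent tuples of random unitary matrices. Suppose that the law of each tuple
is invariant under simultaneous unitary conjugation, and that the normalized traces of
words in each tuple converge almost surely to constants. Then the expected normalized
traces of mixed words converge to the moments of the free product of the limits.

\begin{Lemma}\label{lem:finite}
Let $A=M_1\ast\cdots\ast M_p$ be a finitely generated subgroup of $F$ and suppose that
every element of $A\cap\supp\theta$ is a pyramid word. Then $\varphi_{A,\theta}$ is the
free product of the traces $\varphi_{M_j,\theta}$.
\end{Lemma}
{\it Proof.}
The $M_j$ are finitely generated, being quotients of $A$. A nontrivial conjugacy class
of $A$ meets at most one $M_j$, and then it meets it in one conjugacy class of $M_j$.
The centralizer in $A$ of $h\in M_j\setminus\{1\}$ lies in $M_j$, so
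$p_A(h)=p_{M_j}(h)$. It follows from \eqref{eq:pot} that
\[
\Tr V_{A,\theta}(U)=\sum_{j=1}^p\Tr V_{M_j,\theta}(U).
\]
A union of bases of the $M_j$ is a basis of $A$. Therefore the model $(A,\theta)$ is the
product of the models $(M_j,\theta)$. Each of these is invariant under unitary
conjugation and converges by Proposition \ref{prop:conv}, so Voiculescu's theorem
applies.
\hfill$\blacksquare$\\

The last tool is the Kurosh subgroup theorem \cite[I.5.5]{Se}. If $A$ is a subgroup of
$L=\ast_iL_i$, then there are a free group $\Lambda$ and sets $D_i$ of representatives
of the double cosets $A\backslash L/L_i$ such that
\begin{equation}\label{eq:kurosh}
A=\Lambda\ast\Bigl(\;\freeprod_{i\in I,\ c\in D_i}(A\cap cL_ic^{-1})\Bigr).
\end{equation}
One can arrange that $1\in D_i$ for all $i$. Indeed, consider the tree whose vertices
are the elements $g\in L$ and the cosets $gL_i$, with $g$ joined to every $gL_i$. The
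star of the vertex $1$ embeds in the quotient by $A$, so it can be included in the
lifted maximal tree which defines the $D_i$.

\begin{Theorem}\label{thm:main}
Let $\theta$ be a small infinitesimal trace on $F$. Let $(L_i)_{i\in I}$ be subgroups of
$F$ such that the group $L$ which they generate contains $\supp\theta$. The following
conditions are equivalent:
\begin{enumerate}
\item the $L_i$ are infinitesimally free with respect to $(\delta,\theta)$,
\item $L=\ast_iL_i$ and every element of $\supp\theta$ is a pyramid word,
\item the $L_i$ are free with respect to $\varphi_{t\theta}$ for every $t\in[-1,1]$.
\end{enumerate}
If they hold and $L_i$ is finitely generated, then the restriction of
$\varphi_{t\theta}$ to $L_i$ is $\varphi_{L_i,t\theta}$. If $L_i$ is cyclic, this
restriction is $\delta+t\theta$.
\end{Theorem}
{\it Proof.}
Conditions (1) and (2) are equivalent by Proposition \ref{prop:pyr}.

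Assume (3). The case $t=0$ gives freeness with respect to $\delta$. For alternating
$\delta$-centered $a_1,\ldots,a_n$ we have
\[
\varphi_{t\theta}\bigl((a_1-\varphi_{t\theta}(a_1))\cdots
(a_n-\varphi_{t\theta}(a_n))\bigr)=0 .
\]
Differentiating at $t=0$ with the help of Lemma \ref{lem:first}(2), we get
\eqref{eq:leibniz}. Thus (1) holds.

Assume (2). The hypotheses and condition (2) remain true for $t\theta$ if $|t|\leq1$,
so it suffices to treat $t=1$. Take the groups $A_n$ of Lemma \ref{lem:exh} and
decompose each of them as in \eqref{eq:kurosh}. Only finitely many factors are
nontrivial, because $A_n$ is finitely generated. Let $h\in A_n\cap\supp\theta$. By (2),
$h\in gL_ig^{-1}$ for some $g\in L$ and some $i$. Write $g=acl$ with $a\in A_n$,
$c\in D_i$ and $l\in L_i$. Then
\[
a^{-1}ha\in A_n\cap cL_ic^{-1},
\]
so $h$ is a pyramid word for the decomposition of $A_n$. By Lemma \ref{lem:finite}, the
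factors of this decomposition are free with respect to $\varphi_{A_n,\theta}$. They
include all the groups $A_n\cap L_i$.

Now let $g_k\in L_{i_k}$ for $1\leq k\leq m$, where $i_k\neq i_{k+1}$. For large $n$
all $g_k$ belong to $A_n$, and so
\[
\varphi_{A_n,\theta}\bigl((g_1-\varphi_{A_n,\theta}(g_1))\cdots
(g_m-\varphi_{A_n,\theta}(g_m))\bigr)=0 .
\]
Letting $n\to\infty$, we obtain the same identity for $\varphi_\theta$. The elements
$g-\varphi_\theta(g)$ with $g\in L_i$ span the centered part of ${\mathbb C}L_i$, so
(3) follows.

If $L_i$ is finitely generated, then $A_n\cap L_i=L_i$ for large $n$. By Lemma
\ref{lem:finite}, $\varphi_{A_n,\theta}$ then restricts to $\varphi_{L_i,\theta}$ on
$L_i$, and so does its limit $\varphi_\theta$. The cyclic case follows from Lemma
\ref{lem:first}(3).
\hfill$\blacksquare$

\begin{Example}
{\rm The assumption $\supp\theta\subseteq L$ is needed. Let $F$ be free on $x,y,z$, and
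let $\theta$ equal a small $\beta>0$ on the conjugates of $(xz)^{\pm1}$ and
$(z^{-1}y)^{\pm1}$ and zero elsewhere. Then $\theta$ vanishes on $\langle x,y\rangle$,
so $\langle x\rangle$ and $\langle y\rangle$ are infinitesimally free. Theorem
\ref{thm:main}, applied to the basis $xz,\,z^{-1}y,\,z$, gives
$\varphi_\theta(x)=\varphi_\theta(y)=0$ and $\varphi_\theta(xy)=\beta^2$. Thus $x$ and
$y$ are not free.}
\end{Example}

\section{Cohen--Lyndon families}

We now turn to a class of potentials for which condition (2) of Theorem \ref{thm:main}
holds. The following notion goes back to \cite{CL}. Related notions and further examples
can be found in \cite{CCH,Su}.

\begin{Definition}\label{def:CL}
{\rm Let $H_1,\ldots,H_k$ be finitely generated subgroups of $F$ and let $K$ be the
normal closure of their union. They form a {\it Cohen--Lyndon family} if there are sets
$T_1,\ldots,T_k$ of representatives of the cosets of $K$ in $F$ such that
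\begin{equation}\label{eq:CL}
K=\freeprod_{1\leq j\leq k,\ q\in T_j}qH_jq^{-1}.
\end{equation}}
\end{Definition}

\begin{Lemma}\label{lem:mal}
Let $H_1,\ldots,H_k$ be a Cohen--Lyndon family. If $h\in H_j\setminus\{1\}$, $g\in F$
and $ghg^{-1}\in H_{j'}$, then $j=j'$ and $g\in H_j$.
\end{Lemma}
{\it Proof.}
Take $q'\in T_{j'}$ and write $q'g=aq$ with $a\in K$ and $q\in T_j$. Then $a$
conjugates $qhq^{-1}$ into the factor $q'H_{j'}q'^{-1}$ of \eqref{eq:CL}. In a free
product this is possible only if $(j,q)=(j',q')$ and $a\in qH_jq^{-1}$. Hence
$g=q^{-1}aq\in H_j$.
\hfill$\blacksquare$\\

Let $\theta_j$ be an infinitesimal trace on $H_j$ for each $j$. By Lemma \ref{lem:mal},
the formula
\[
\theta(ghg^{-1})=\theta_j(h),\qquad g\in F,\ h\in H_j,
\]
with $\theta=0$ on all other elements, defines an infinitesimal trace on $F$. We say
that it is {\it induced} by the $\theta_j$. The lemma also gives $p_F(h)=p_{H_j}(h)$
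for $h\in H_j\setminus\{1\}$, because a root of $h$ commutes with $h$. Consequently,
\begin{equation}\label{eq:sum}
\Tr V_{F,\theta}(U)=\sum_{j=1}^k\Tr V_{H_j,\theta_j}(U).
\end{equation}
Unlike in Lemma \ref{lem:finite}, the summands need not be independent under the Haar
measure, and the sum of the ranks of the $H_j$ may exceed $d$.

\begin{Theorem}\label{thm:CL}
Let $H_1,\ldots,H_k$ be a Cohen--Lyndon family and suppose that the infinitesimal trace
$\theta$ induced by $\theta_1,\ldots,\theta_k$ is small. Then
\begin{enumerate}
\item $\varphi_\theta$ vanishes outside $K$,
\item the factors of \eqref{eq:CL} are free with respect to $\varphi_\theta$,
\item $\varphi_\theta(qhq^{-1})=\varphi_{H_j,\theta_j}(h)$ for $h\in H_j$ and $q\in F$,
\item ${\mathcal F}(F,\theta)=\sum_j{\mathcal F}(H_j,\theta_j)$.
\end{enumerate}
\end{Theorem}
{\it Proof.}
Assertion (1) follows from Lemma \ref{lem:first}(1). An element of $\supp\theta$ has
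the form $ghg^{-1}$ with $h\in H_j\setminus\{1\}$. Writing $g=aq$ with $a\in K$ and
$q\in T_j$, we see that it is a pyramid word for \eqref{eq:CL}. Theorem \ref{thm:main}
now gives (2). It also gives (3), since $\varphi_\theta$ is a trace and conjugation by
$q\in T_j$ identifies the models $(H_j,\theta_j)$ and $(qH_jq^{-1},\theta)$. For (4),
apply (3) to $t\theta$ and use \eqref{eq:energy} and \eqref{eq:sum}.
\hfill$\blacksquare$\\

If the $H_j$ are cyclic, no matrix integral is left to compute. We can state the answer
in terms of the Motzkin functionals $\Phi_w$, where $w$ runs over the set
${\mathcal M}_n$ of Motzkin paths with $n$ vertices. Their sum is the moment of an
alternating product of $n$ free variables \cite{L1}, and each of them is zero or a
product of Boolean cumulants of the marginals \cite[Theorem 6.1]{L2}.

\begin{Corollary}\label{cor:cyclic}
In Theorem \ref{thm:CL}, let $H_j=\langle r_j\rangle$ with $r_j\neq1$, and put
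$c_{j,m}=\theta_j(r_j^m)$ for $m\neq0$. Then the elements $qr_jq^{-1}$, where
$1\leq j\leq k$ and $q\in T_j$, are $*$-free unitaries with moments $c_{j,m}$, and
\[
{\mathcal F}(F,\theta)=\sum_{j=1}^k\sum_{m\geq1}\frac{|c_{j,m}|^2}{m}.
\]
If $g\in K\setminus\{1\}$ has the reduced form $b_1^{m_1}\cdots b_n^{m_n}$ in this basis
of $K$, then
\begin{equation}\label{eq:motzkin}
\varphi_\theta(g)=\sum_{w\in{\mathcal M}_n}\Phi_w(b_1^{m_1},\ldots,b_n^{m_n}).
\end{equation}
This is a polynomial with integer coefficients in finitely many $c_{j,m}$.
\end{Corollary}
{\it Proof.}
By Lemma \ref{lem:first}(3), $\varphi_{H_j,t\theta_j}=\delta+t\theta_j$. Its value on
$V_{H_j,\theta_j}$ is $2t\sum_{m\geq1}|c_{j,m}|^2/m$, which we insert into
\eqref{eq:energy}. The rest follows from Theorem \ref{thm:CL}, since mixed moments of
free variables are integer polynomials in the marginal moments.
\hfill$\blacksquare$\\

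Smallness is easy to check here. Let $n_j$ be the length of the cyclic reduction of
$r_j$. A cyclically reduced conjugate of $r_j^{\pm m}$ which begins with $y$ is
determined by an occurrence of $y^{\pm1}$ in this reduction. Hence
\begin{equation}\label{eq:normbound}
\|\theta\|_\rho\leq\sum_{j=1}^kn_j\sum_{m\geq1}|c_{j,m}|\,\rho^{mn_j}.
\end{equation}

\begin{Remark}
{\rm If $\theta$ is replaced by $t\theta$, the marginals in \eqref{eq:motzkin} are
exactly linear in $t$. Thus the expansion of each limit moment in the coupling
terminates, and its coefficients are higher order infinitesimal moments of a free
product, of the kind computed in \cite[Section 8]{L2}.}
\end{Remark}

\section{Potentials depending on one word}

The theorem of Cohen and Lyndon \cite{CL} states that if $r\in F$ is nontrivial and is
not a proper power, then the normal closure of $r$ has a basis
$\{qrq^{-1}:q\in T\}$, where $T$ is a set of representatives of its cosets in $F$. In
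other words, $\langle r\rangle$ is a Cohen--Lyndon family with one member.

\begin{Theorem}\label{thm:word}
Let $r\in F$ be a cyclically reduced word of length $n\geq1$ which is not a proper
power. Let $f(z)=\sum_{m\neq0}f_mz^m$ be a real-valued, real analytic function on the
unit circle. There is $t_0>0$ such that for real $t$ with $|t|\leq t_0$, the model with
density proportional to $\exp(tN\Tr f(r(U)))$ has the following properties.
\begin{enumerate}
\item The empirical spectral measure of $r(U)$ converges almost surely to the measure
$\mu_t$ with moments $\int z^m\,d\mu_t=t|m|f_{-m}$, $m\neq0$.
\item The elements $qrq^{-1}$, $q\in T$, are asymptotically $*$-free, and
$\tr g(U)\to0$ for every $g$ outside the normal closure of $r$.
\item The free energy is given by \eqref{eq:intro}.
\end{enumerate}
A sufficient condition on $t$ for these conclusions is
\begin{equation}\label{eq:explicit}
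|t|\sum_{m\geq1}m|f_m|e^m\leq\frac{1}{40n^3}.
\end{equation}
\end{Theorem}
{\it Proof.}
This is the model of Corollary \ref{cor:cyclic} with $k=1$ and $c_{1,m}=t|m|f_{-m}$.
The coefficients $f_m$ decay exponentially. Thus the right-hand side of
\eqref{eq:normbound} is finite for $\rho$ close to $1$, and \eqref{eq:small} holds for
small $t$. Under \eqref{eq:explicit} we take $\rho=1+1/n$. Then $\rho^{mn}\leq e^m$ and
$\|\theta\|_\rho\leq1/(40n^2)$, which is \eqref{eq:small}.
\hfill$\blacksquare$\\

For one Haar unitary, the spectral measure satisfies a large deviation principle with
speed $N^2$ and rate function
$I(\mu)=\sum_{m\geq1}m^{-1}\bigl|\int z^m\,d\mu\bigr|^2$, see \cite{HP}. We obtain the
same rate for $r(U)$ at the measures $\mu_t$.

\begin{Corollary}
Let $r$, $f$ and $t$ be as in Theorem \ref{thm:word}. Let $U$ consist of independent
Haar unitaries and let $\nu_N$ be the empirical spectral measure of $r(U)$. Then
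\[
\inf_{{\mathcal O}}\ \limsup_{N\to\infty}\frac{1}{N^2}
\log{\mathbb P}(\nu_N\in{\mathcal O})=-I(\mu_t),
\]
where ${\mathcal O}$ runs over weak neighborhoods of $\mu_t$, and the same holds with
$\liminf$. Moreover,
\[
\lim_{N\to\infty}\frac{1}{N^2}\log{\mathbb P}\bigl({\rm Re}\,\tr r(U)\geq s\bigr)=-s^2
\qquad\text{for }\ 0\leq s\leq\frac{1}{110n^3}.
\]
\end{Corollary}
{\it Proof.}
Let ${\mathbb E}_t$ and $Z_N$ be the expectation and the normalizing constant of the
model of Theorem \ref{thm:word}. Then
\[
{\mathbb P}(\nu_N\in{\mathcal O})=Z_N\,{\mathbb E}_t\Bigl[{\bf 1}_{\{\nu_N\in{\mathcal O}\}}
\exp\Bigl(-tN^2\int f\,d\nu_N\Bigr)\Bigr].
\]
In that model the probability of $\{\nu_N\in{\mathcal O}\}$ tends to $1$, and
$N^{-2}\log Z_N\to I(\mu_t)$. On a small neighborhood ${\mathcal O}$, the number
$t\int f\,d\nu_N$ is close to $t\int f\,d\mu_t=2I(\mu_t)$. This proves the first
assertion.

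For the second one take $f(z)=z+z^{-1}$. The upper bound follows from Markov's
inequality and \eqref{eq:intro} with $t=s$. The lower bound follows from the first
assertion with $t>s$ and $t\to s$. Such $t$ satisfy \eqref{eq:explicit} because
$40e<110$.
\hfill$\blacksquare$\\

For $r=x_1$, formula \eqref{eq:intro} holds as long as $\mu_t$ has a positive density.
This is not true for all words.

\begin{Proposition}\label{prop:large}
There are $r\in F_2$ and $f$ as in Theorem \ref{thm:word} such that $\mu_t$ has a
strictly positive density for $0\leq t\leq1$, but \eqref{eq:intro} fails at $t=1$.
\end{Proposition}
{\it Proof.}
Let $f(z)=-2\log|1-az|$, where $0<a<1$. Then $\mu_t$ is a convex combination of the
uniform measure and a Poisson kernel. At $t=1$, the right-hand side of \eqref{eq:intro}
is $-\log(1-a^2)$. Choose $a$ so close to $1$ that
\begin{equation}\label{eq:choice}
f(1)+\log(1-a^2)=\log\frac{1+a}{1-a}>1+4\log9,
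\end{equation}
and choose $\epsilon>0$ such that $f(z)\geq f(1)-1$ for $|z-1|\leq\epsilon$.

Put $g_0=x_2$ and $g_{j+1}=[x_1,g_j]$. In the Magnus expansion $x_i\mapsto1+X_i$, the
lowest nonconstant part of $g_j$ is $({\rm ad}\,X_1)^jX_2$. It contains $X_1^jX_2$ with
coefficient $1$, whereas the lowest nonconstant part of a $p$-th power is divisible by
$p$. So $g_j$ is nontrivial and is not a proper power. For unitaries $P,Q$ we have
$\|PQP^{-1}Q^{-1}-1\|\leq2\|P-1\|\,\|Q-1\|$. Hence $\|g_j(U)-1\|\leq2^{-j}$ whenever
$\|U_1-1\|\leq1/4$ and $\|U_2-1\|\leq1/4$. Let $r$ be the cyclic reduction of $g_j$,
where $2^{-j}\leq\epsilon$.

The group ${\mathcal U}(N)$ lies in the unit ball of a normed space of real dimension
$2N^2$, so it contains a $1/4$-net with at most $9^{2N^2}$ points. Thus a ball of radius
$1/4$ has Haar measure at least $9^{-2N^2}$. Restricting the integral in
\eqref{eq:intro} to the product of two such balls around $1$, we see that its
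normalized logarithm is at least $f(1)-1-4\log9$. By \eqref{eq:choice}, this exceeds
$-\log(1-a^2)$.
\hfill$\blacksquare$

\section{Two-matrix models}

Further Cohen--Lyndon families come from HNN extensions. Results of this type for
presentations are studied in \cite{CCH}. We need one set of coset representatives for
all the new relators, so we include a proof.

\begin{Lemma}\label{lem:HNN}
Let $H_1,\ldots,H_k$, $k\geq0$, be a Cohen--Lyndon family in a finitely generated free
group $E$, with normal closure $K_0$ and quotient $\Gamma_0=E/K_0$. Let
$(u_1,\ldots,u_p)$ and $(v_1,\ldots,v_p)$, $p\geq0$, be tuples in $E$, each of which
maps to a basis of a free subgroup of $\Gamma_0$. In $F=E\ast\langle s\rangle$ put
\[
r_i=su_is^{-1}v_i^{-1},\qquad H=\langle r_1,\ldots,r_p\rangle .
\]
Then $r_1,\ldots,r_p$ is a basis of $H$, and $H_1,\ldots,H_k,H$ is a Cohen--Lyndon
family in $F$.
\end{Lemma}
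{\it Proof.}
Let $K$ be the normal closure of the enlarged family. The group $\Gamma=F/K$ is an HNN
extension of $\Gamma_0$, so it contains $\Gamma_0$. Its Cayley graph $X$ has
fundamental group $K$. If we remove all edges labeled $s$, we are left with copies of
the Cayley graph of $\Gamma_0$, one for each coset $\gamma\Gamma_0$.

Let $B\leq\Gamma_0$ be generated by the images of the $v_i$. In each coset $\gamma B$
choose one element, called its root. For every root $\gamma$, put back the edge from
$\gamma$ to $\gamma s$, and call the resulting graph $X'$. In $X'$ the copies are joined
along the Bass--Serre tree, whose vertices are the cosets of $\Gamma_0$ and whose edges
are the cosets of $B$ \cite[I.5]{Se}. Therefore $X'$ is connected, and its fundamental
group $K'$ is a free product of groups $gK_0g^{-1}$, where the elements $g\in F$
represent the cosets $\gamma\Gamma_0$. We insert the decomposition \eqref{eq:CL} of
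$K_0$. Then $K'$ is the free product of the groups $gqH_j(gq)^{-1}$, $q\in T_j$, and for
each $j$ the elements $gq$ represent the cosets of $K$ in $F$.

For $\gamma\in\Gamma$, let $q_\gamma$ be the label of any path in $X'$ from $1$ to
$\gamma$, and put $z_\gamma=q_\gamma sq_{\gamma s}^{-1}$. If $\gamma$ is a root, then
$z_\gamma\in K'$. Since $X'$ contains all vertices of $X$, the group $K$ is the free
product of $K'$ and the free group on the other $z_\gamma$. Using $su_i=v_is$ in
$\Gamma$, we obtain
\begin{equation}\label{eq:lasso}
q_\gamma r_iq_\gamma^{-1}=z_\gamma\,\bigl(q_{\gamma s}u_iq_{\gamma v_is}^{-1}\bigr)\,
z_{\gamma v_i}^{-1}\,\bigl(q_{\gamma v_i}v_i^{-1}q_\gamma^{-1}\bigr),
\end{equation}
where both expressions in parentheses belong to $K'$.

View the pair $(\gamma,i)$ as an edge joining $\gamma$ to $\gamma v_i$. As the $v_i$
form a basis of $B$, these edges turn each coset of $B$ into a rooted tree. They
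correspond bijectively to the vertices other than roots, each vertex being matched with
the edge to its parent. Define an endomorphism of $K$ which fixes $K'$ and sends the
generator $z$ of each such vertex to the element \eqref{eq:lasso} of the matched edge.
It has the form $z\mapsto Pz^{\pm1}Q$, where $P$ and $Q$ lie in the group generated by
$K'$ and the generators of smaller depth. By induction on $m$, it restricts to an
automorphism of the group generated by $K'$ and the generators of depth at most $m$.
Hence it is an automorphism of $K$. It follows that $K$ is the free product of $K'$ and
the free group with basis $\{q_\gamma r_iq_\gamma^{-1}\}$, which proves both assertions.
\hfill$\blacksquare$

\begin{Example}
{\rm Let $r=xyx^{-1}y^{-2}$. In Lemma \ref{lem:HNN} take $E=\langle y\rangle$, $k=0$,
$s=x$, $u_1=y$ and $v_1=y^2$, and choose $q_{y^{j}}=y^{j}$. Since
\[
xy^mx^{-1}y^{-2m}=\prod_{j=0}^{m-1}y^{2j}ry^{-2j},
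\]
the limit law of this word in the model of Theorem \ref{thm:word} is the free
multiplicative convolution power $\mu_t^{\boxtimes m}$.}
\end{Example}

Let $F_2$ be free on $x,y$ and put $b=yxy^{-1}$. We will use the words
\begin{equation}\label{eq:words}
r_i=y\,b^ixb^{-i}\,y^{-1}\,x^ib^{-1}x^{-i},\qquad i\geq1,
\end{equation}
which come from the embedding of countable groups into groups with two generators, due
to Higman, Neumann and Neumann \cite{HNN}.

\begin{Theorem}\label{thm:two}
For every $k\geq1$, the words $r_1,\ldots,r_k$ of \eqref{eq:words} are a basis of a
subgroup of $F_2$ which by itself is a Cohen--Lyndon family. Consequently, for every
self-adjoint $V\in{\mathbb C}F_k$ there is $t_0>0$ such that for $-t_0\leq t\leq t_0$
the following tuples have the same limit $*$-distribution:
\begin{enumerate}
\item $W=(W_1,\ldots,W_k)$, where $W$ has density proportional to $\exp(tN\Tr V(W))$ on
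${\mathcal U}(N)^k$,
\item $(r_1(U),\ldots,r_k(U))$, where $U$ has density proportional to
$\exp(tN\Tr V(r_1(U),\ldots,r_k(U)))$ on ${\mathcal U}(N)^2$.
\end{enumerate}
The two models also have the same free energy.
\end{Theorem}
{\it Proof.}
Regard $b$ at first as a third generator. Apply Lemma \ref{lem:HNN} to the empty family
in the free group $E$ on $x,b$, with $s=y$, $u_i=b^ixb^{-i}$ and $v_i=x^ibx^{-i}$ for
$0\leq i\leq k$. We find that the normal closure $K$ of $r_0,\ldots,r_k$ in $F_3$ has a
basis $\{qr_iq^{-1}:q\in T,\ 0\leq i\leq k\}$, where $T$ represents the cosets of $K$
and $r_0=yxy^{-1}b^{-1}$.

The normal closure $M$ of $r_0$ in $F_3$ is the normal closure in $K$ of the elements
$qr_0q^{-1}$, $q\in T$. Hence the images of the other basis elements form a basis of
$K/M$. Now $F_3/M=F_2$, with $b=yxy^{-1}$. The subgroup $K/M$ is the normal closure of
the words \eqref{eq:words} with $1\leq i\leq k$, and the image of $T$ represents its
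cosets. This proves the first assertion.

Identify $F_k$ with $\langle r_1,\ldots,r_k\rangle$. We may discard the constant term
of $V$. The infinitesimal trace of $V$ induces an infinitesimal trace $\theta$ on $F_2$
supported on finitely many conjugacy classes, so $t\theta$ is small for small $t$. By
\eqref{eq:sum}, the model in (2) is $(F_2,t\theta)$. It remains to apply parts (3) and
(4) of Theorem \ref{thm:CL}.
\hfill$\blacksquare$\\

Our last result uses a theorem of Collins and Miller \cite{CM}: there is a finitely
presented group with unsolvable word problem which is obtained from a finitely generated
free group by finitely many successive HNN extensions with finitely generated free
associated subgroups.

\begin{Theorem}
There are words $g_1,\ldots,g_k\in F_2$ and $t_0>0$ with the following properties. For
$-t_0\leq t\leq t_0$, let $U=(U_1,U_2)$ have density proportional to
\begin{equation}\label{eq:det}
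\prod_{j=1}^k\bigl|\det\bigl(1-t\,g_j(U)\bigr)\bigr|^{-2N}.
\end{equation}
\begin{enumerate}
\item For every $g\in F_2$ there is a polynomial $P_g\in{\mathbb Z}[t]$ such that
$\tr g(U)\to P_g(t)$ almost surely.
\item The coefficient of $t^m$ in $P_g$ is a computable function of $(g,m)$.
\item No algorithm decides, given $g$, whether $P_g=0$. In particular, the order of the
first nonvanishing derivative at zero of a nonzero $P_g$ is not bounded by any
computable function of $|g|$.
\end{enumerate}
\end{Theorem}
{\it Proof.}
Apply Lemma \ref{lem:HNN} to each HNN extension in the construction of \cite{CM}, and
split each new subgroup into the cyclic groups generated by its basis elements. We get
a Cohen--Lyndon family $\langle g_1\rangle,\ldots,\langle g_k\rangle$ in some $F_d$ such
that membership in its normal closure $K$ is undecidable. Let $\theta_t$ be the
infinitesimal trace on $F_d$ induced by $c_{j,m}=t^{|m|}$. Embed $F_d$ in $F_2$ as in
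Theorem \ref{thm:two}, and let $\widetilde\theta_t$ be the infinitesimal trace on $F_2$
induced by $\theta_t$. Both are supported on conjugates of powers of the $g_j$, so the
estimate \eqref{eq:normbound} applies to both, and they are small for small $t$. For a
unitary $W$ we have
\[
-2\log|\det(1-tW)|=\sum_{m\neq0}\frac{t^{|m|}}{|m|}\Tr W^m .
\]
By \eqref{eq:sum}, the density \eqref{eq:det} therefore defines the model
$(F_2,\widetilde\theta_t)$.

By Theorem \ref{thm:CL} and Corollary \ref{cor:cyclic}, all values of
$\varphi_{F_d,\theta_t}$ are integer polynomials in $t$. By Theorem \ref{thm:CL} again,
the limit on $F_2$ is a free product of copies of $\varphi_{F_d,\theta_t}$, extended by
zero, and it restricts to $\varphi_{F_d,\theta_t}$ on $F_d$. This proves (1).

For (2), note that $P_g(0)=\delta(g)$, and compare the coefficients of $t^m$, $m\geq1$,
in the equation \eqref{eq:loop} on the rose. The conjugates of $g_j^l$ with $|l|>m$
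contribute $O(t^{m+1})$ in total. In each of the finitely many other terms apart from
$P_g$, every polynomial is multiplied by a factor vanishing at $t=0$. This expresses the
coefficient of $t^m$ in $P_g$ through finitely many coefficients of lower order.

For (3), let $g\in F_d$. If $g\notin K$, then $P_g=0$. If $g\in K$, then $P_g(1)$ is a
mixed moment of free unitaries all of whose moments equal $1$, so $P_g(1)=1$. Thus
$P_g\neq0$ if and only if $g\in K$, which is undecidable. A computable bound on the
order of vanishing, together with (2), would give a decision procedure.
\hfill$\blacksquare$

\end{document}
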